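# Calibration before Convergence in Score-based Sequential Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based sequential Langevin sampling (SSLS) assimilates an observation by running Langevin dynamics from the forecast ensemble for a finite time. Its spread is reported to track its error, but existing theory accounts for this only after the dynamics have mixed. This paper asks whether mixing is needed, and answers the question for an infinite ensemble with exact scores. In linear Gaussian models, the ensemble covariance equals the true error covariance at every cycle and for every Langevin time. Annealing, discretization and smoothing of the forecast can only make it conservative. For one update of any log-concave prior observed in white noise, spread and error agree within a factor 13, in every dimension and at every time. Their ratio tends to one, uniformly, as the observation becomes informative. For one update in dimension one, with any prior and likelihood, the state falls below the ensemble's $u$-quantile with probability at most $u\log(e/u)$, and this bound is sharp. Three counterexamples show that the dimension-free bound needs each of log-concavity, full observation and whiteness.

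## 1. Introduction

An ensemble filter returns an estimate of a hidden state together with a spread, which users read as an error bar. The filter is *calibrated* if this reading is correct on average. The usual diagnostics are the ratio of error to spread and the rank of the true state among the ensemble members [10, 12].

Ding, Duan, Jiao, Yang, Yuan and Zhang [8] proposed SSLS, a filter that learns the score of its forecast ensemble, adds the gradient of the log-likelihood, and moves the members by Langevin dynamics. They report that its standard deviation is a good indicator of its error [8, Section 4.2.3]. Their theory bounds the total variation distance to the posterior, and becomes informative once the Langevin time $T$ exceeds a mixing time. In practice $T$ is set by the computing budget, and the mixing time is unknown.

*Can the error bars of SSLS be trusted when the Langevin dynamics have not converged?* At $T=0$ the ensemble follows the prior, and at $T=\infty$ it follows the posterior. Both are calibrated. In between, the same observation pulls on every member, so the ensemble might contract faster than its mean approaches the truth. Even in the Gaussian case, its average over the data is narrower than the prior [19, Appendix F], which cannot happen for an exact posterior.

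Our results are the following.

1. In linear Gaussian models, SSLS is exactly calibrated at every cycle and for every $T$. Its annealed, discretized and smoothed versions are never overconfident (Theorem 3.1). Rank calibration extends to nonlinear models in the small-noise limit (Corollary 3.3).
2. Our main result concerns an arbitrary log-concave prior observed in white noise. Spread and error follow one explicit curve up to absolute constants, at all times (Theorem 3.4). No dimension, smoothness constant, log-Sobolev constant or warm-start constant appears.
3. In dimension one, we find the exact worst-case tail coverage over all priors, likelihoods and times (Theorem 3.7).
4. Outside these regimes SSLS can be arbitrarily overconfident. It can even erase the spread of a coordinate that is independent of the data (Theorem 4.1).

The closest earlier theorems on calibration after finitely many iterations concern affine iterations with Gaussian priors [5, 13]. Section 5 discusses them.

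### 1.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For random vectors, $\langle\xi,\zeta\rangle=\mathbb E[\xi\cdot\zeta]$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. The first $k$ observations are denoted by $Y_{[k]}$.

### 1.2. Organization

Section 2 defines the filter and the diagnostics. Section 3 states the guarantees and Section 4 the counterexamples. Sections 5 and 6 cover related work and conclusions. All proofs are in the appendices.

## 2. Sequential Langevin Sampling with a Finite Budget

### 2.1. Problem formulation

Consider the model
$$X_{k+1}=F_k(X_k)+V_k,\qquad Y_k\sim g_k(\cdot\,|X_k),$$
with states in $\mathbb R^d$ and independent noises. The data are generated by this model, and unconditional expectations average over them. To isolate the effect of stopping early, we let the filter use the exact score of its own forecast law. This is the infinite-ensemble version of SSLS, whose members are conditionally independent given the data.

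### 2.2. Prediction and update

**Prediction.** A member $\widehat X_{k-1}$ is moved to
$$\underline X_k=F_{k-1}(\widehat X_{k-1})+V'_{k-1}+\sigma\xi_k,$$
with $\underline X_1=X_1'+\sigma\xi_1$. Primes denote independent copies, $\xi_k$ is standard Gaussian, and $\sigma\ge0$ is the smoothing level. Let $\widehat q_k$ be the density of $\underline X_k$ given $Y_{[k-1]}$.

**Update.** Fix weights $0<\beta_1\le\dots\le\beta_J\le1$ and durations $h_1,\dots,h_J$. They may depend on $k$ but not on the data. Starting from $\underline X_k$, stage $j$ follows
$$dZ_t=\big[\nabla\log\widehat q_k(Z_t)+\beta_j\nabla_x\log g_k(Y_k|Z_t)\big]dt+\sqrt2\,dB_t \tag{2.1}$$
for time $h_j$, either exactly or by one Euler step. The last stage outputs $\widehat X_k$.

We call the filter *plain* if $\sigma=0$ and there is a single exact stage, with weight $1$ and duration $T$. For $\sigma>0$ we start (2.1) from the smoothed members, whereas [8] starts from the unsmoothed ones.

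### 2.3. Calibration of one update

Let $X\sim q$ and $Y\sim g(\cdot|X)$, with posterior $\pi(\cdot|y)$. This describes the first cycle, or any cycle whose forecast law is correct. We always assume that $q$ and $g(y|\cdot)$ are positive and that their logarithms have locally Lipschitz gradients.

Let $\Phi_t(z,y)$ be the solution of
$$dZ_t=\nabla\log\pi(Z_t|y)\,dt+\sqrt2\,dB_t$$
started at $z$, with one Brownian motion $B$ for all $(z,y)$. We use the standard facts that this diffusion does not explode, has transition densities, preserves $\pi(\cdot|y)$, and acts on $L^2(\pi(\cdot|y))$ by self-adjoint contractions [1].

A member of the plain filter is $Z_T=\Phi_T(Z_0,Y)$, where $Z_0\sim q$, $B$ and $(X,Y)$ are independent. The *error* and the *spread* are
$$\mathcal E_T=\|X-\mathbb E[Z_T|Y]\|,\qquad \mathcal S_T=\|Z_T-\mathbb E[Z_T|Y]\|.$$
Several proofs also run the sampler from the true state. By invariance,
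$$X^\circ:=\Phi_T(X,Y)\quad\text{satisfies}\quad (X^\circ,Y)\overset{d}{=}(X,Y). \tag{2.2}$$

## 3. Calibration Guarantees

### 3.1. Calibration over all assimilation cycles

**Assumption 1 (Linear Gaussian model).** The maps $F_k$ are linear and $Y_k=H_kX_k+W_k$. The variables $X_1$, $V_k$ and $W_k$ are Gaussian with positive definite covariances $Q_0$, $Q_k$ and $R_k$. The noises are centered.

**Theorem 3.1 (Exact calibration).** *Under Assumption 1, for every $k$, the law of $\widehat X_k$ given $Y_{[k]}$ is $N(m_k,S_k)$ with $S_k$ deterministic. Moreover,*
$$X_k-m_k\sim N(0,E_k),\qquad E_k\preceq S_k .$$
*For the plain filter, $E_k=S_k$, whatever the Langevin times.*

Appendix A gives the proof.

**Coverage and ranks.** The statistic $(X_k-m_k)^\top S_k^{-1}(X_k-m_k)$ is stochastically at most $\chi^2_d$, so the ensemble's ellipsoids have at least their nominal coverage. For the plain filter with members $\widehat X_k^1,\dots,\widehat X_k^n$, the vectors
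$$X_k-m_k,\quad \widehat X_k^1-m_k,\quad\dots,\quad\widehat X_k^n-m_k$$
are i.i.d. Every nonzero linear functional therefore has an exactly flat rank histogram. No stability or observability condition is needed. If the budget is too small to track the signal, the spread grows with the error.

**Example 3.2 (Calibrated but far from the posterior).** Take $Q_0=H_1=R_1=I_d$. The plain filter has $E_1=S_1=\frac12(1+e^{-4T})I_d$, while the posterior covariance is $\frac12I_d$. For fixed $T$, the total variation distance between the two laws tends to one as $d\to\infty$.

The equality fails for both baselines of [8, Section 4.2.2]. Without the prediction score, the squared error per coordinate is $e^{-2T}+(1-e^{-T})^2$. The variance is then $1$ if the Brownian term is kept, and $e^{-2T}$ if it is removed.

**Corollary 3.3 (Nonlinear models with small noise).** *Let $F_k\in C^1$, $G_k\in C^2$, and*
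$$X_1=x_1+\varepsilon V_0,\qquad X_{k+1}=F_k(X_k)+\varepsilon V_k,\qquad Y_k=G_k(X_k)+\varepsilon W_k,$$
*with centered nondegenerate Gaussian noises. Run the plain filter with $T=\varepsilon^2\tau$, for any fixed $\tau\ge0$. Fix $k$, $n$ and $\theta\ne0$. As $\varepsilon\to0$, the rank of $\theta\cdot X_k$ among $\theta\cdot\widehat X_k^1,\dots,\theta\cdot\widehat X_k^n$ becomes uniform on its $n+1$ possible values.*

The linearized posterior relaxes on the time scale $\varepsilon^2$, so these updates remain unconverged in the limit. The proof is in Appendix A.

### 3.2. Calibration for log-concave priors

**Assumption 2 (Log-concave prior and white noise).** The prior is $q\propto e^{-U}$ with $U$ convex, and $Y=X+a^{-1/2}W$ with $W\sim N(0,I_d)$ and $a>0$.

Let $v_0=\|X-\mathbb EX\|^2$ be the prior variance and $v_*=\|X-\mathbb E[X|Y]\|^2$ the minimum mean square error. Define
$$\Gamma_T=\big(v_*+e^{-2aT}(v_0-v_*)\big)^{1/2}.$$

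**Theorem 3.4 (Dimension-free calibration).** *Under Assumption 2, for every $T\ge0$,*
$$\tfrac13\Gamma_T\le\mathcal E_T\le\sqrt3\,\Gamma_T,\qquad \big(1-\tfrac{\sqrt3}2\big)\Gamma_T\le\mathcal S_T\le(1+\sqrt2)\Gamma_T. \tag{3.1}$$
*In particular,*
$$\tfrac18\,\mathcal S_T\le\mathcal E_T\le13\,\mathcal S_T .$$
*Furthermore,*
$$\Big|\frac{\mathcal E_T}{\Gamma_T}-1\Big|\le2\Big(\frac{v_*}{v_0}\Big)^{1/4},\qquad \Big|\frac{\mathcal S_T}{\Gamma_T}-1\Big|\le3\Big(\frac{v_*}{v_0}\Big)^{1/4}. \tag{3.2}$$

Thus $\mathcal E_T/\mathcal S_T\to1$ as $v_*/v_0\to0$, uniformly over times, dimensions and priors. This is also the regime where stopping early costs most, since the error can be as large as $\sqrt{v_0/v_*}$ times the optimum.

**Why the ensemble cannot collapse.** The upper bounds in (3.1) come from the usual contraction estimate. The difficulty is to bound the spread from below, because the curvature of $U$ can be arbitrarily large. The main tool shows that the sampler depends almost affinely on its starting point.

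**Lemma 3.5 (Approximate linearity).** *Under Assumption 2,*
$$\big\|Z_T-X^\circ-e^{-aT}(Z_0-X)\big\|^2\le4e^{-aT}v_* .$$

The proof adds a third trajectory, in which the member is treated as the truth and receives its own observation. Contraction bounds the distances from $Z_T$ to this trajectory and to $X^\circ$. Invariance shows that those two remain almost as far apart as the sum of the two bounds. This forces $Z_T$ close to a specific point on the segment between them. Appendix B proves the lemma and the theorem.

**Remark 3.6 (Score error and colored noise).** Suppose $Z'_t$ uses a score $s$ in place of $-\nabla U$, with the same start and noise, and $\|(s+\nabla U)(Z'_t)\|\le\Delta$ for $t\le T$. Convexity gives
$$\tfrac d{dt}|Z_t'-Z_t|\le-a|Z_t'-Z_t|+|(s+\nabla U)(Z_t')|.$$
Hence spread and error each change by at most $\Delta/a$. Here $\Delta$ is measured along the run, not under the training law.

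If $Y=HX+N(0,R)$ and $A=H^\top R^{-1}H$ is invertible, then $A^{-1/2}H^\top R^{-1}Y$ is a sufficient statistic that observes $A^{1/2}X$ in white noise. Theorem 3.4 therefore holds in the norm $|A^{1/2}\cdot|$ for Langevin dynamics preconditioned by $A^{-1}$.

### 3.3. Calibration for arbitrary scalar models

In dimension one we allow any number of modes and any nonlinear sensor. Let $D_y$ be the distribution function of $Z_T$ given $Y=y$. Exact calibration would make $D_Y(X)$ uniform on $(0,1)$.

**Theorem 3.7 (Sharp tail coverage).** *Let $d=1$. For every prior, likelihood, $T>0$ and $u\in(0,1)$,*
$$\mathbb P\big(D_Y(X)\le u\big)\le u\log\frac eu,\qquad \mathbb P\big(D_Y(X)\ge1-u\big)\le u\log\frac eu .$$
*The state lies below all of $n$ members with probability at most $\frac1{n+1}\sum_{i=1}^{n+1}\frac1i$. None of these bounds can be lowered, even for a standard Gaussian prior.*

For example, the central 99% interval of the ensemble contains the state with probability above 93%, however slowly the diffusion mixes. Appendix C contains the proof.

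## 4. Counterexamples

Assumption 2 requires a log-concave prior, observation of every coordinate, and white noise. We now remove these conditions one at a time.

**Theorem 4.1 (Overconfidence).** *Each of the following occurs for one plain update, with a globally Lipschitz posterior score and a suitable $T$.*

1. *(No log-concavity.) For $d=1$ and $Y=X+a^{-1/2}W$, the ratio $\mathcal E_T/\mathcal S_T$ can be arbitrarily large.*
2. *(Masked observation.) For every $\eta\in(0,1)$ there is a log-concave prior on $\mathbb R^3$, with its first coordinate observed in Gaussian noise, such that $\mathcal S_T\le2\eta$. Yet the third coordinate is independent of $Y$ and has standard deviation at least $1/3$, so $\mathcal E_T\ge1/3$.*
3. *(Slightly colored noise.) For every $\delta\in(0,1)$ and odd $d\ge5$ there are a prior $q\propto e^{-U}$, a matrix $\Sigma\succ0$ and an observation $Y=X+N(0,A^{-1})$ such that*
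$$\Sigma^{-1}\preceq\nabla^2U\preceq(1+\delta)\Sigma^{-1}\ \text{a.e.},\qquad I\preceq A\preceq(1+3\delta)I,\qquad \mathcal E_T\ge\sqrt{d-3}\;\mathcal S_T .$$

The constructions are in Appendix D.

**Interpretation.** Part 1 shows that the quantiles in Theorem 3.7 cannot be replaced by standard deviations. In part 2, the observation pushes the members out of the bulk of the prior, and the score returns almost all of them through two nearby corners. In part 3 the posterior potential has condition number at most $1+4\delta$. Fast mixing alone therefore does not explain Theorem 3.4.

## 5. Related work

### 5.1. Convergence of Langevin samplers and filters

The analysis of [8] builds on convergence results for Langevin Monte Carlo under a log-Sobolev inequality [4, 18]. Multi-step error bounds for another generative filter appear in [14]. Such results imply calibration when the ensemble is close to the posterior, which excludes Example 3.2.

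Xun, Gupta and Price [19, Appendix F] study Langevin dynamics started from a Gaussian prior. They show that the data-averaged variance temporarily shrinks, which can amplify score errors. Theorem 3.1 shows that this shrinkage does not make the error bars too small when the score is exact.

### 5.2. Calibration of incomplete computations

Cockayne, Ipsen, Oates and Reid [5] prove that pushing a Gaussian prior through a stationary linear solver gives calibrated output at every iteration. They assess nonlinear iterations empirically. Hegde, Adil and Cockayne [13] transfer the linear result to Gaussian process regression, and computation-aware Kalman filters [16] account for truncated linear algebra in their covariances. With perturbed observations [3], an ensemble reproduces the error covariance of any fixed linear gain.

The one-stage identity behind Theorem 3.1 has the same mechanism as [5, 13]. The theorem adds that unmodified Langevin dynamics have this property over all cycles, and that annealing and discretization err in a definite direction. Theorems 3.4 and 3.7 concern nonlinear iterations and non-Gaussian laws, for which we know of no earlier counterpart.

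Rank checks for Bayesian software are developed in [15, 17]. It is known that a procedure which ignores part of the data can pass them [15]. By Theorem 3.1, flat histograms of linear functionals are also no evidence that a Langevin filter has mixed.

Our proofs use several known tools. The invariance (2.2) underlies Geweke's test [9]. The nested noisy observations in Appendix A are the incremental channel of [11]. That a nearly isometric contraction is nearly affine goes back to Zarantonello [20] and Bruck [2]. Stochastic monotonicity of Markov chains is studied in [6], and the product of uniform variables in Appendix C is the statistic of Fisher's combination test [7].

## 6. Conclusions

SSLS can report its uncertainty correctly long before it samples the posterior. This holds exactly in linear Gaussian models, up to absolute constants for log-concave priors in white noise, and up to a sharp logarithm for scalar quantiles. With masked observations, log-concavity alone gives no such protection.

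All guarantees average over the data and assume an infinite ensemble. Theorems 3.4 and 3.7 cover one unannealed, continuous-time update from a correct forecast. Their extension to many cycles, the effect of training on finite ensembles, and the best constant in Theorem 3.4 remain open.

## Appendix A. Proofs in Section 3.1

### A.1. Proof of Theorem 3.1

**Step (I): reduction to one update.** We argue by induction on $k$. The forecast law is $N(m^f,P)$, and the forecast error $e=X_k-m^f$ is a centered Gaussian vector. For $k>1$,
$$P-\operatorname{Cov}(e)=F_{k-1}(S_{k-1}-E_{k-1})F_{k-1}^\top+\sigma^2I .$$
For $k=1$ the difference is $\sigma^2I$. Thus $\operatorname{Cov}(e)\preceq P$, with equality for the plain filter.

Drop the index $k$, translate the state by $m^f$, and put $Y=He+W$. Define
$$\Lambda_j=P^{-1}+\beta_jH^\top R^{-1}H,\qquad C_j=\Lambda_j^{-1},\qquad L_j=\beta_jC_jH^\top R^{-1}.$$
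The drift in stage $j$ is $-\Lambda_j(z-L_jY)$. Given the data, the member stays Gaussian. Its mean and covariance start from $\mu_0=0$ and $\Sigma_0=P$, and satisfy
$$\mu_j=L_jY+M_j(\mu_{j-1}-L_jY),\qquad \Sigma_j=C_j+M_j(\Sigma_{j-1}-C_j)M_j+N_j. \tag{A.1}$$
For an exact stage, $M_j=e^{-h_j\Lambda_j}$ and $N_j=0$. For an Euler step, $M_j=I-h_j\Lambda_j$ and $N_j=h_j^2\Lambda_j$, because $C_j-M_jC_jM_j=2h_jI-h_j^2\Lambda_j$.

Hence $\mu_J=KY$ for a deterministic matrix $K$. The new error $(I-KH)e-KW$ is a centered Gaussian vector whose covariance is monotone in $\operatorname{Cov}(e)$. It therefore suffices to treat $\operatorname{Cov}(e)=P$.

**Step (II): comparison with noisier data.** Let $B'$ be an independent Brownian motion, and set
$$Y^{j}=Y+R^{1/2}B'_{1/\beta_j-1}.$$
Then $Y^j$ observes $He$ with noise covariance $R/\beta_j$. Since the weights are nondecreasing, the differences $Y^i-Y^j$ with $i<j$ are jointly independent of $(e,Y^j)$. The law of $e$ given $Y^1,\dots,Y^j$ is therefore $N(L_jY^j,C_j)$.

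Define $\widetilde\mu_j$ by the mean recursion in (A.1), using $Y^j$ at stage $j$. Put $\widetilde E_j=\operatorname{Cov}(e-\widetilde\mu_j)$. The residual $e-L_jY^j$ is independent of $\widetilde\mu_{j-1}-L_jY^j$. So the latter has covariance $\widetilde E_{j-1}-C_j$, and
$$\widetilde E_j=C_j+M_j(\widetilde E_{j-1}-C_j)M_j,\qquad \widetilde E_0=P .$$
Comparison with (A.1) gives $\widetilde E_J\preceq\Sigma_J$. Finally, $\widetilde\mu_J-\mu_J$ is a function of $B'$ alone, so it is independent of $e-\mu_J$. Consequently
$$\operatorname{Cov}(e-\mu_J)\preceq\widetilde E_J\preceq\Sigma_J .$$
For the plain filter, $Y^1=Y$ and $N_1=0$, so both inequalities are equalities. ∎

### A.2. Proof of Corollary 3.3

Let $x_{k+1}=F_k(x_k)$. At cycle $k$, center states at $x_k$ and observations at $G_k(x_k)$, and divide both by $\varepsilon$. Divide Langevin time by $\varepsilon^2$. This gives the plain filter with time $\tau$, noises $V_k,W_k$, and maps
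$$F_k^\varepsilon(z)=\frac{F_k(x_k+\varepsilon z)-F_k(x_k)}\varepsilon,\qquad G_k^\varepsilon(z)=\frac{G_k(x_k+\varepsilon z)-G_k(x_k)}\varepsilon .$$
These maps converge in $C^1_{\rm loc}$ to linear maps. Use the same noises for all $\varepsilon$, and condition on those of the true system. The states and observations then converge to those of the linearized model.

We show by induction that each member converges almost surely. The first forecast law does not depend on $\varepsilon$. Later forecast densities are
$$\widehat q_k^{\,\varepsilon}(z)=\mathbb E\,\gamma\big(z-F_{k-1}^\varepsilon(\widehat X_{k-1}^\varepsilon)\big),$$
where $\gamma$ is the density of $V_{k-1}$. Both $\gamma$ and $\nabla\gamma$ are bounded and Lipschitz. By the induction hypothesis, $\widehat q_k^{\,\varepsilon}$ and its gradient converge uniformly to the positive Gaussian forecast density and its gradient.

The drift in (2.1) thus converges locally uniformly to the affine drift of the linearized filter, and the starting points converge. Grönwall's inequality, applied while the two paths are within distance one, gives convergence of the paths.

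In the limit, the state and the members, minus $m_k$, are i.i.d. nondegenerate Gaussian vectors by Theorem 3.1. Ties have probability zero, so the rank converges to a uniform rank. ∎

## Appendix B. Proofs in Section 3.2

Assume $\mathbb EX=0$ without loss of generality. Write $\lambda=e^{-aT}$, $Z=Z_T$ and $\bar X=\mathbb E[X|Y]$. The variables $X,Z_0,W,B$ are independent.

The difference $\delta_t$ of two solutions with observations $y,y'$ satisfies $\frac d{dt}|\delta_t|\le-a|\delta_t|+a|y-y'|$ almost everywhere, by convexity. Hence
$$|\Phi_t(z,y)-\Phi_t(z',y')|\le e^{-at}|z-z'|+(1-e^{-at})|y-y'|. \tag{B.1}$$

Let $f_t(x,y)=\mathbb E\,\Phi_t(x,y)$. Conditionally on $Y$, the semigroup consists of self-adjoint contractions. This gives
$$\langle X,f_T(X,Y)\rangle=\|f_{T/2}(X,Y)\|^2\ge\|f_T(X,Y)\|^2 \tag{B.2}$$
and
$$c:=\langle X-\bar X,X^\circ-\bar X\rangle=\|f_{T/2}(X,Y)-\bar X\|^2\in[0,\lambda v_*]. \tag{B.3}$$
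For the upper bound in (B.3), note that $f_{T/2}(\cdot,y)$ is $\sqrt\lambda$-Lipschitz, and that a variance is half the mean squared distance between two independent copies.

### B.1. Proof of Lemma 3.5

Define the third trajectory and an interpolant by
$$Z^\circ=\Phi_T(Z_0,Z_0+a^{-1/2}W),\qquad \widehat Z=\lambda Z^\circ+(1-\lambda)X^\circ .$$
By (B.1),
$$|Z-X^\circ|\le\lambda|Z_0-X|,\qquad |Z-Z^\circ|\le(1-\lambda)|Z_0-X|. \tag{B.4}$$
Therefore
$$\begin{aligned}|Z-\widehat Z|^2&=\lambda|Z-Z^\circ|^2+(1-\lambda)|Z-X^\circ|^2-\lambda(1-\lambda)|Z^\circ-X^\circ|^2\\&\le\lambda(1-\lambda)\big(|Z_0-X|^2-|Z^\circ-X^\circ|^2\big).\end{aligned}$$

Given $(W,B)$, the pairs $(X,X^\circ)$ and $(Z_0,Z^\circ)$ are i.i.d. By (2.2), all four vectors have unconditional law $q$. Put
$$\rho=\langle X^\circ,Z^\circ\rangle=\|\mathbb E[X^\circ|W,B]\|^2 .$$
Then $\|Z_0-X\|^2=2v_0$ and $\|Z^\circ-X^\circ\|^2=2v_0-2\rho$, so
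$$\|Z-\widehat Z\|^2\le r^2:=2\lambda(1-\lambda)\rho. \tag{B.5}$$

Next let $\Delta=X^\circ-X$ and $\Delta'=Z^\circ-Z_0$. By (B.3), $\|\Delta\|^2=2(v_*-c)\le2v_*$. Also $\mathbb E[\Delta|W,B]=\mathbb E[X^\circ|W,B]$. It follows that
$$\rho\le\min\{v_0,2v_*\},\qquad \|\Delta'-\Delta\|^2=2\|\Delta\|^2-2\rho\le2(2v_*-\rho). \tag{B.6}$$
Set $\widetilde Z=X^\circ+\lambda(Z_0-X)$, so that $\widehat Z-\widetilde Z=\lambda(\Delta'-\Delta)$. By (B.5), (B.6) and Cauchy–Schwarz,
$$\|Z-\widetilde Z\|\le\sqrt{2\lambda(1-\lambda)}\sqrt\rho+\sqrt{2\lambda^2}\sqrt{2v_*-\rho}\le2\sqrt{\lambda v_*}.\qquad∎$$

### B.2. Proof of Theorem 3.4

We drop the index $T$. Since $\Gamma^2=\lambda^2v_0+(1-\lambda^2)v_*$ and $v_*\le v_0$,
$$\Gamma^2\ge\max\{v_*,\lambda^2v_0\}\ge\lambda\sqrt{v_0v_*}. \tag{B.7}$$

**Step (I): proof of (3.2).** We have $\mathbb E[\widetilde Z|Y]=(1-\lambda)\bar X$ and $\|X-(1-\lambda)\bar X\|=\Gamma$. Moreover,
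$$\widetilde Z-\mathbb E[\widetilde Z|Y]=\lambda Z_0+(X^\circ-\bar X)-\lambda(X-\bar X)$$
has squared norm
$$\lambda^2v_0+(1+\lambda^2)v_*-2\lambda c=\Gamma^2+2\lambda(\lambda v_*-c).$$
By (B.3) and (B.7), its norm lies between $\Gamma$ and $\Gamma+\lambda^2v_*/\Gamma\le\Gamma+\sqrt{\lambda v_*}$. Conditional expectation and its complement are $L^2$ contractions, so Lemma 3.5 gives
$$|\mathcal E-\Gamma|\le2\sqrt{\lambda v_*},\qquad|\mathcal S-\Gamma|\le3\sqrt{\lambda v_*}. \tag{B.8}$$
By (B.7), $\sqrt{\lambda v_*}\le(v_*/v_0)^{1/4}\Gamma$. This proves (3.2).

**Step (II): three of the bounds in (3.1).** By (B.4), $\|Z-X^\circ\|^2\le2\lambda^2v_0$. With (2.2) and (B.7), this yields
$$\mathcal E^2=v_*+\|\mathbb E[Z-X^\circ|Y]\|^2\le3\Gamma^2,\qquad \mathcal S\le\sqrt{v_*}+\lambda\sqrt{2v_0}\le(1+\sqrt2)\Gamma .$$
Since $\mathcal E\ge\sqrt{v_*}$, (B.8) gives $\Gamma\le3\mathcal E$.

**Step (III): the variance explained by the observation noise.** Let
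$$\zeta=\mathbb E[X^\circ|W]=\mathbb E[Z^\circ|X,W].$$
As $X$ is centered and independent of $W$, we have $\zeta=\mathbb E[f_T(X,Y)-X/2\,|\,W]$. By (B.2),
$$\|\zeta\|^2\le\|f_T(X,Y)\|^2-\langle X,f_T(X,Y)\rangle+v_0/4\le v_0/4 .$$
Put $\bar\zeta=\mathbb E[\zeta|Y]=\mathbb E[Z^\circ|Y]$ and $\nu=\|\zeta-\bar\zeta\|$. Then
$$\|\bar\zeta\|^2+\nu^2\le v_0/4. \tag{B.9}$$
The vector $\zeta$ is orthogonal to $X$, and $\bar\zeta$ is orthogonal to $\bar X-X$. Hence
$$\langle\bar\zeta,\bar X\rangle=\langle\zeta,\bar X-X\rangle=\langle\zeta-\bar\zeta,\bar X-X\rangle\le\nu\sqrt{v_*}. \tag{B.10}$$

**Step (IV): the lower bound on the spread.** Let $\widehat{\mathcal S}=\|\widehat Z-\mathbb E[\widehat Z|Y]\|$. Expanding the square,
$$\widehat{\mathcal S}^2=\lambda^2(v_0-\|\bar\zeta\|^2)+(1-\lambda)^2v_*+2\lambda(1-\lambda)\big(\rho-\langle\bar\zeta,\bar X\rangle\big).$$
The term containing $\rho$ is exactly $r^2$ from (B.5). Set $s=\lambda\sqrt{v_0}$ and $w=(1-\lambda)\sqrt{v_*}$. By (B.9) and (B.10),
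$$\widehat{\mathcal S}^2-r^2\ge\tfrac34s^2+(w-\lambda\nu)^2\ge\tfrac34s^2+(w-s/2)_+^2\ge\tfrac14(s+w)^2 .$$
The last step applies Cauchy–Schwarz to $s+w\le\sqrt3\cdot\frac{\sqrt3}2s+(w-s/2)_+$.

By (B.6), $\rho\le\sqrt{2v_0v_*}$, so $r^2\le2\sqrt2\,sw\le\frac34(s+w)^2$. The function $r\mapsto\sqrt{r^2+b}-r$ is decreasing for $b>0$. Thus (B.5) gives
$$\mathcal S\ge\widehat{\mathcal S}-r\ge\sqrt{r^2+\tfrac14(s+w)^2}-r\ge\big(1-\tfrac{\sqrt3}2\big)(s+w).$$
Finally, $v_0\ge v_*$ implies $(s+w)^2\ge\lambda^2v_0+(1-\lambda^2)v_*=\Gamma^2$. This completes (3.1).

The bounds on the ratio follow from $3(1+\sqrt2)<8$ and $\sqrt3/(1-\sqrt3/2)=6+4\sqrt3<13$. ∎

## Appendix C. Proof of Theorem 3.7

**Step (I): the bounds.** Let $Q$ be the prior distribution function, and let $K_y(z,x)=\mathbb P(\Phi_T(z,y)\le x)$. Scalar solutions driven by the same noise cannot cross, so $K_y(z,x)$ is nonincreasing in $z$. For every $z$,
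$$D_y(x)=\int K_y(z',x)q(z')\,dz'\ge Q(z)K_y(z,x).$$
By (2.2),
$$D_Y(X)\overset d=D_Y(X^\circ)\ge Q(X)\,K_Y(X,X^\circ)=:U_1U_2 .$$
The variable $U_1$ is uniform. Given $(X,Y)$, the continuous distribution function of $X^\circ$ is $K_Y(X,\cdot)$. So $U_2$ is uniform and independent of $U_1$, and
$$\mathbb P(D_Y(X)\le u)\le\mathbb P(U_1U_2\le u)=u\log(e/u).$$
Reflection gives the other tail. The probability that $X$ lies below $n$ members is
$$\mathbb E(1-D_Y(X))^n\le\int_0^1(1-u)^n\log\frac1u\,du=\frac1{n+1}\sum_{i=1}^{n+1}\frac1i .$$

**Step (II): sharpness.** Let $q=N(0,1)$ and $Y=X-N$, where $N$ is independent of $X$ with density proportional to $e^{-\psi}$. For $\varepsilon\in(0,1)$, take $\psi(0)=0$ and
$$\psi'(x)=x/\varepsilon^2\quad(x\le\sqrt\varepsilon),\qquad\psi'(x)=1\quad(x\ge2\sqrt\varepsilon),$$
with $\psi'$ affine in between. Since $\int_{\sqrt\varepsilon}^\infty e^{-\psi}\le e^{-1/(2\varepsilon)}$, the pair $(Y,N/\varepsilon)$ converges in law to two independent standard Gaussians as $\varepsilon\to0$.

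Set $T=\varepsilon^{3/2}$ and $\xi_t=\Phi_t(z,y)-y$. If $\xi_0<0$, then until $\xi_t$ reaches $\sqrt\varepsilon$,
$$\xi_t=e^{-\kappa t}\xi_0-\frac y\kappa(1-e^{-\kappa t})+\sqrt2\int_0^te^{-\kappa(t-s)}dB_s,\qquad\kappa=1+\varepsilon^{-2}.$$
Integration by parts bounds the integral by $2\sup_{t\le T}|B_t|$, which has order $\varepsilon^{3/4}$. So the level $\sqrt\varepsilon$ is reached with vanishing probability, and $\xi_T/\varepsilon$ converges in law to $N(0,1)$.

If $\xi_0>0$, the drift is bounded near $\xi_0$ uniformly in small $\varepsilon$. Hence $\xi_T\to\xi_0$ in probability.

Both limits are uniform for bounded $y$ and for $|\xi_0|$ in compact subsets of $(0,\infty)$. Integrating over $z$ gives $D_y(y+\varepsilon s)\to Q(y)Q(s)$, locally uniformly in $(y,s)$. Thus $D_Y(X)$ converges in law to a product of two independent uniform variables. The lower-tail and extreme-rank bounds are attained in the limit, and the reflected model attains the upper-tail bound. ∎

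## Appendix D. Proof of Theorem 4.1

Superscripts in parentheses denote coordinates or blocks of coordinates.

### D.1. A prior that is not log-concave

Fix a small $p>0$, and set $a=p^{-2}$ and $T=1$. For large $N$, choose a smooth, positive, even density $q$ as follows. Outside $[-2p,2p]$ it equals $p$ times the standard Gaussian density. On $[-p,p]$ it is proportional to $e^{-Nx^2/2}$ and has mass $1-p$. The remaining mass lies in between. Then $p/2\le\|X\|^2\le2p$, and the fourth moment of $X$ is bounded uniformly in $N$.

Given $Y$, let $f(z)=(|z|-2p-|Y|)_+^4$. Where $f>0$, the drift is $-z-a(z-Y)$. The generator $\mathcal L$ therefore satisfies
$$\mathcal Lf\le12\sqrt f-4af\le18/a-2af .$$
Consequently $\mathbb E[f(Z_1)|Z_0,Y]\le e^{-2a}Z_0^4+9/a^2$, and, for every $N$,
$$\mathbb E[Z_1^4|Z_0,Y]^{1/4}\le4p+|Y|+e^{-a/2}|Z_0|. \tag{D.1}$$

The event $|Z_0|>p$ has probability $p$ and is independent of $Y$. Since $\|Y\|^2\le3p$, (D.1) shows that this event contributes $O(p^2)$ to $\|Z_1\|^2$.

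On the event $|Z_0|\le p$, let $N\to\infty$. The starting point tends to zero. Until it leaves $[-p,p]$, the path is an Ornstein–Uhlenbeck process with rate $N+a$ and center $aY/(N+a)$. It leaves before time $1$ with vanishing probability. By the fourth-moment bound (D.1), this event contributes at most $p^2+o(1)$.

For large $N$ we thus have $\|Z_1\|\le Cp$ with $C$ absolute. Hence $\mathcal S_1\le Cp$, while $\mathcal E_1\ge\|X\|-\|Z_1\|\ge\sqrt{p/2}-Cp$. The ratio diverges as $p\to0$. ∎

### D.2. A masked observation

Let $K=\{(s,w)\in\mathbb R^2:|s|/\eta+|w|\le1\}$, and let $\Pi$ be the projection onto $K$. Define
$$\psi=\frac{\operatorname{dist}(\cdot,K)^2}{2\delta^2},\qquad U(x)=\frac{(x^{(1)})^2}{2L^2}+\psi\big(x^{(2)}-x^{(1)},x^{(3)}\big).$$
The potential $U$ is convex with Lipschitz gradient. Take $Y=X^{(1)}+a^{-1/2}W$ and $T=\delta$.

The coordinate $X^{(3)}$ is independent of $Y$. As $\delta\to0$, its variance tends to $1/6$, its value under the uniform law on $K$.

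Let $b=(Y,Y,0)$. Since $b$ is a function of $Y$, we have $\mathcal S_T\le\|Z_T-b\|$. We bound this norm by three successive limits.

**Step (I): $a\to\infty$.** Itô's formula and convexity give
$$\tfrac d{dt}\|Z_t-b\|^2\le6-2\langle\nabla U(b),Z_t-b\rangle .$$
So $\|\nabla U(Z_t)\|$ is bounded on $[0,T]$, uniformly in $a\ge1$. Variation of constants then gives
$$\|Z_t^{(1)}-Y\|\le C(e^{-at}+a^{-1/2}),$$
with $C$ independent of $a$. By Grönwall's inequality, the last two coordinates of $Z_T-b$ converge in $L^2$ to $\xi_T$, where
$$d\xi_t=-\nabla\psi(\xi_t)\,dt+\sqrt2\,dB'_t,\qquad\xi_0=(Z_0^{(1)}-X^{(1)},0)+\omega .$$
Here $B'$ is a planar Brownian motion. The vector $\omega$ is independent of the first summand and has density proportional to $e^{-\psi}$.

**Step (II): $\delta\to0$.** The noiseless solution is $\bar\xi_t=\Pi\xi_0+e^{-t/\delta^2}(\xi_0-\Pi\xi_0)$. Convexity gives $\|\xi_T-\bar\xi_T\|^2\le4T=4\delta$. Therefore
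$$\|\xi_T\|\to\big\|\Pi\big((\sqrt2LG,0)+\omega_0\big)\big\|,$$
where $G$ is standard Gaussian and $\omega_0$ is independent and uniform on $K$.

**Step (III): $L\to\infty$.** The vectors $(\pm1,0)$ lie in the interiors of the normal cones of $K$ at $(\pm\eta,0)$. The last projection therefore tends almost surely to one of these two vertices, and its $L^2$ norm tends to $\eta$.

Choosing $L$ large, then $\delta$ small, and then $a$ large gives $\mathcal S_T\le2\eta$ and $\operatorname{Var}X^{(3)}\ge1/9$. ∎

### D.3. Slightly colored noise

Write $d=2n+1$ and $x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Put
$$\ell=|(x^{(2)},x^{(3)})|,\qquad\varphi=(\ell-x^{(3)})^2 .$$
The function $\varphi$ is the square of a nonnegative convex function, so it is convex. It is homogeneous of degree two and smooth where $\ell\ne0$, so its gradient is Lipschitz. Choose $\eta>0$ with $\eta\nabla^2\varphi\preceq\frac{\delta^2}2I$, and set
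$$U_0=\tfrac\delta4\ell^2+\eta\varphi,\qquad U=\frac{|x^{(1)}|^2}{2L^2}+U_0,$$
$$x^\top Ax=(1+2\delta)\big(|x^{(1)}|^2+|x^{(2)}|^2\big)+2\delta\,x^{(1)}\!\cdot x^{(2)}+(x^{(3)})^2 .$$
The stated matrix bounds hold with $\Sigma^{-1}=L^{-2}I_n\oplus\frac\delta2I_{n+1}$. If $L^{-2}\le\delta$, then also $I\preceq A+\nabla^2U\preceq(1+4\delta)I$.

**Step (I): a deterministic limit.** Write $X^{(1)}=LG$ and $Z_0^{(1)}=LG'$, with $G,G'$ independent standard Gaussian vectors, and let $\Theta=G'-G$. The laws of the other blocks do not depend on $L$. The field $\nabla U_0$ is Lipschitz and homogeneous of degree one. By Grönwall's inequality, $(Z_T-X)/L\to\xi_T$ in $L^2$ as $L\to\infty$, where
$$\dot\xi=-A\xi-\nabla U_0(\xi),\qquad\xi_0=(\Theta,0,0).$$
Homogeneity and rotational symmetry give
$$\xi_t=(\alpha_t\Theta,\ \beta_t\Theta,\ \gamma_t|\Theta|),$$
where $(\alpha,\beta,\gamma)$ solves the same equation with $n=1$, started at $(1,0,0)$.

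**Step (II): the last coordinate dominates.** The function $U_0$ is convex and even in $x^{(2)}$, so $\beta\,\partial_2U_0\ge0$. The first two blocks of $A$ have smallest eigenvalue $1+\delta$. Hence
$$\alpha_t^2+\beta_t^2\le e^{-2(1+\delta)t}.$$
Next, $\partial_3\varphi=-2\varphi/\ell$, with value $0$ at $\ell=0$. Therefore
$$\dot\gamma=-(1+\delta/2)\gamma+2\eta\varphi/\ell .$$
The last term is nonnegative, and it is positive whenever $\beta\ne0$. Since $\dot\beta_0=-\delta$, the function $e^{(1+\delta/2)t}\gamma_t$ is nondecreasing and positive for $t>0$. It follows that $(\alpha_t^2+\beta_t^2)/\gamma_t^2\to0$ as $t\to\infty$.

**Step (III): spread and error.** We have $\mathbb E[Z_T|Y]=\mathbb E[Z_T|X,Y]$. By Step (I),
$$\mathcal E_T/L\to\|\mathbb E[\xi_T|G]\|,\qquad\mathcal S_T/L\to\|\xi_T-\mathbb E[\xi_T|G]\|.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(|\Theta|\mid G)\le1$, while $\mathbb E|\Theta|^2=2n$. Thus
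$$\lim_{L\to\infty}\frac{\mathcal E_T^2}{\mathcal S_T^2}\ge\frac{(2n-1)\gamma_T^2}{n(\alpha_T^2+\beta_T^2)+\gamma_T^2}.$$
By Step (II), the right side tends to $d-2$ as $T\to\infty$. Choosing $T$ large and then $L$ large gives $\mathcal E_T^2\ge(d-3)\mathcal S_T^2$. ∎
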